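# One Entangled Query Costs as Much as Publishing Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum computer holding a sensitive database may be asked to apply a data-dependent unitary to a state supplied by an untrusted user. Li, Guan and Ying recently showed that such a user can defeat a privacy mechanism by keeping a system entangled with the submitted state. Their defense hides the entire input of the mechanism, so its fidelity decays exponentially in the number of qubits. This leaves open how accurately a given computation can be run when only individual records must be hidden.

We answer this question for smooth statistical computations, which include all circuits built from fixed gates and a bounded amount of evolution under the average Hamiltonian of the records. For each such computation and database size, a semidefinite program determines the optimal error up to polylogarithmic factors and an additive term $\widetilde O(1/n)$. A classical strategy attains it: publish a private synthetic database and compute on that. Thus one entangled query is as costly as unlimited access. For pure privacy and large databases we determine the optimal error exactly, at every privacy level. Finally, if quantum-secure pseudorandom generators exist, no efficient mechanism can privately answer even one superposition of counting queries with fidelity $0.99$.

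## 1. Introduction

Quantum algorithms for search, estimation and learning access their data through unitary oracles. When the data concern individuals, the party that operates the oracle must protect them from the party that calls it. Differential privacy (DP) [1] is the accepted standard for this purpose, and it has been extended to quantum computation in several ways [2]–[4].

Classical DP distinguishes sharply between answering and publishing. A curator with $n$ records can answer any one counting query with error $O(1/n)$, however long the list from which the user chooses it. Publishing answers to the whole list can require error of order $1/\sqrt n$ [5], and can be computationally infeasible [6], [7].

Li, Guan and Ying [8] studied a quantum user who submits half of an entangled state and later measures both halves together. They defend against this *entanglement attack* by appending a fixed noise channel to the computation. On a $d$-dimensional register, they prove that the best such channel has fidelity $(e^\varepsilon+d-1)/(e^\varepsilon+d^2-1)$, which is about $1/d$. A curator, however, only has to hide one record, and may adapt the noise to both the computation and the data. *How accurately can a given computation be run under an entanglement attack? Which mechanism is optimal? And does a quantum query cost as little as one answer, or as much as publication?*

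One might expect it to cost little, since the user receives only one copy of the output state. We show that it costs as much as publication, for every smooth computation individually. Our contributions are as follows.

1. **Equivalence with publication.** Up to polylogarithmic factors and an additive $\widetilde O(1/n)$, no private mechanism for one entangled query is more accurate than computing on a published synthetic database. One semidefinite program (SDP) characterizes both errors (Theorem 1).
2. **Exact tradeoff.** Under pure privacy, the optimal infidelity is asymptotic to $\Gamma^2/(4n^2\sinh^2(\varepsilon/2))$, where $\Gamma$ is given by an SDP (Theorem 2). For some computations, the hidden system raises the optimal infidelity by a factor of at least $d$.
3. **Computational barrier.** Under a standard assumption, no efficient mechanism answers a single superposition of general counting queries privately, even at constant accuracy (Theorem 3).

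Sec. 2 gives background, Sec. 3 defines the threat model, and Sec. 4 works through an example. Sec. 5 presents the results, Sec. 6 discusses related work, and Sec. 7 concludes. Full proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Quantum Information

*Choi states.* Let $|\Phi\rangle=d^{-1/2}\sum_i|i\rangle|i\rangle$, where $d\ge2$. The Choi state of a channel $\mathcal N$ is $(\mathcal I\otimes\mathcal N)(|\Phi\rangle\langle\Phi|)$. A linear map is completely positive exactly when this operator is positive semidefinite [9].

*Norms.* Let $\mathbb V$ be the real space of Hermitian operators on $\mathbb C^d\otimes\mathbb C^d$, with inner product $\langle A,B\rangle=\frac12\operatorname{Tr}AB$ and norm $\|\cdot\|$. For pure states,
$$\big\||\psi\rangle\langle\psi|-|\phi\rangle\langle\phi|\big\|^2=1-|\langle\psi|\phi\rangle|^2 .$$
For $w$ in a real inner product space, $ww^\top$ is the operator $v\mapsto\langle w,v\rangle w$. The operator, trace and Frobenius norms of a matrix are $\|\cdot\|_{\rm op}$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

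### 2.2. Differential Privacy

A database is a tuple $D\in\mathcal X^n$, where $\mathcal X$ is finite and $n,|\mathcal X|\ge2$. We write $D\sim D'$ if two databases differ in at most one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in F]\le e^\varepsilon\Pr[\mathcal A(D')\in F]+\delta$ for all $D\sim D'$ and all events $F$. A function has *sensitivity* $\kappa$ if its values on neighbors are at distance at most $\kappa$.

*Exponential mechanism* [10]. Given scores $s_y(D)$ of sensitivity $\kappa$, indexed by $y\in\mathcal Y$, sample $y$ with probability proportional to $\exp(\theta s_y(D)/2\kappa)$. This is $(\theta,0)$-DP. With probability at least $1-p$, the chosen score is within $(2\kappa/\theta)\ln(|\mathcal Y|/p)$ of the largest.

*Concentrated privacy* [11]. Call two distributions $\varrho$-close if their Rényi divergences of every order $a>1$ are at most $a\varrho$ in both directions. We use four facts.

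- A $(\theta,0)$-DP algorithm has $\theta^2/2$-close outputs on neighbors.
- Gaussians with covariance $\Sigma$ whose means differ by $h$ are $\langle h,\Sigma^{-1}h\rangle/2$-close.
- The parameter $\varrho$ adds under adaptive composition.
- For every $\delta\in(0,1)$, $\varrho$-closeness implies the DP inequality with parameters $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$.

## 3. Quantum Threat Model

*The computation.* Let $\Delta$ be the simplex of distributions on $\mathcal X$, let $e_x$ be the point mass at $x$, and let $P_D$ be the empirical distribution of $D$. A *computation* is a smooth map $U$ from $\Delta$ to the unitaries on $\mathbb C^d$. The curator wishes to apply $U_D:=U(P_D)$ to the user's register. A *direction* is a difference of two elements of $\Delta$.

**Definition 1 (Smoothness).** For $T\ge1$, a computation is *$T$-smooth* if $\|\partial_{v_1}\cdots\partial_{v_k}U(P)\|_{\rm op}\le T^k$ for all $k\ge1$, all $P$ and all directions $v_1,\dots,v_k$.

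Suppose each record $x$ specifies a Hamiltonian $H_x$ of norm at most one. These Hamiltonians need not commute. By Duhamel's formula, $\exp(-it\sum_xP(x)H_x)$ satisfies the derivative bounds with $T=2|t|$. By the Leibniz rule, the parameters add under products. Hence a circuit of such evolutions and arbitrary fixed gates, with total evolution time $t\ge1$, is $2t$-smooth in every dimension.

*The adversary.* As in [8], the adversary chooses a joint state of the submitted register $S$ and a hidden register $R$, and measures both when $S$ returns. We allow the curator to apply any channel depending on the database.

**Definition 2 (EA-privacy).** A *mechanism* is a family of channels $\mathcal N_D$ on $S=\mathbb C^d$. It is $(\varepsilon,\delta)$-*entanglement-assisted private* (EA-private) if
$$\operatorname{Tr}[M(\mathcal I_R\otimes\mathcal N_D)(\omega)]\le e^\varepsilon\operatorname{Tr}[M(\mathcal I_R\otimes\mathcal N_{D'})(\omega)]+\delta$$
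for all $D\sim D'$, all $R$, all states $\omega$ on $RS$ and all $0\le M\le I$.

Applying $U_D$ and then an $\varepsilon$-EA-QDP channel in the sense of [8] is one such mechanism. Write $\rho_D$ for the Choi state of $\mathcal N_D$. Rank-one tests show that EA-privacy implies
$$\rho_D\le e^\varepsilon\rho_{D'}+\delta I\qquad(D\sim D').\tag{1}$$
For $\delta=0$, Choi's theorem shows that (1) is also sufficient.

*Utility.* Put $|\psi(P)\rangle=(I\otimes U(P))|\Phi\rangle$ and $u(P)=|\psi(P)\rangle\langle\psi(P)|$. Write $\psi_D,u_D$ for their values at $P_D$. The *error* of a mechanism is
$$\max_D\sqrt{1-\langle\psi_D|\rho_D|\psi_D\rangle}.$$
Its square is the usual process infidelity. A lower bound on this error also holds for the error on the worst entangled input.

**Definition 3 (Optimal errors).** Let $\mathrm{err}_{\rm EA}(\varepsilon,\delta)$ be the infimum of the error over $(\varepsilon,\delta)$-EA-private mechanisms. Let $\mathrm{err}_{\rm syn}(\varepsilon,\delta)$ be the infimum of $\max_D(\mathbb E\|u_{\tilde D}-u_D\|^2)^{1/2}$ over classical $(\varepsilon,\delta)$-DP algorithms that output a synthetic database $\tilde D\in\mathcal X^n$.

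Applying $U_{\tilde D}$ is an EA-private mechanism with exactly the latter error, so $\mathrm{err}_{\rm EA}\le\mathrm{err}_{\rm syn}$. Once $\tilde D$ is public, anyone can run $U_{\tilde D}$ any number of times at no further privacy cost.

## 4. Motivating Example: A Superposition of Counting Queries

Let $q_1,\dots,q_m:\mathcal X\to[-1,1]$ be queries, and let $q_j(D)$ be the average of $q_j$ over the records. Their controlled phase oracle is the $2$-smooth computation
$$U_D|b,j\rangle=e^{ibq_j(D)}|b,j\rangle,\qquad b\in\{0,1\}.\tag{2}$$
With $|\star\rangle=m^{-1/2}\sum_j|0,j\rangle|0,j\rangle$ and $|f_j\rangle=|1,j\rangle|1,j\rangle$, we have
$$|\psi_D\rangle=\frac1{\sqrt2}\Big(|\star\rangle+\frac1{\sqrt m}\sum_je^{iq_j(D)}|f_j\rangle\Big).\tag{3}$$

*A natural mechanism.* Add independent Laplace noise $\xi_j$ of scale $2/(\varepsilon n)$ to each answer, and apply the resulting oracle once. A user who submits a classical index sees at most one noisy answer, and this is $(\varepsilon,0)$-DP.

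*The attack.* Take $\mathcal X=\{0,1\}^\ell$ and the $m=2^\ell$ parities $q_j(x)=(-1)^{j\cdot x}$. Let every record of $D$ be zero, and let $D'$ replace one of them by $x\ne0$. The adversary submits half of $|\Phi\rangle$ and tests for the vector $m^{-1/2}\sum_j(-1)^{j\cdot x}|f_j\rangle$. With $c=\mathbb Ee^{i\xi_j}$, the acceptance probabilities on $D$ and $D'$ are
$$\frac{1-c^2}{2m}\qquad\text{and}\qquad\frac{1-c^2}{2m}+\frac{c^2\sin^2(1/n)}2 .$$
Their ratio tends to $1+m\varepsilon^2/8$ as $n\to\infty$. The noise is spread over $m$ directions, while the record moves the state in only one. We next show that no correlated, data-dependent or quantum noise substantially improves on publication.

## 5. The Cost of an Entangled Query

### 5.1. One Query versus Publication

For $y=(x,x')\in\mathcal Y:=\mathcal X^2$, define
$$w_y(P):=\partial_{e_x-e_{x'}}u(P)\in\mathbb V .$$
Replacing a record $x'$ by $x$ moves the ideal Choi state by about $w_y(P_D)/n$. The following SDP finds the cheapest ellipsoid containing all these moves.

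**Definition 4 (Cost of a computation).** Let $\Lambda_n(P)^2$ be the value of
$$\begin{aligned}\text{minimize}\quad&\operatorname{Tr}C+n\beta\\ \text{over}\quad&\text{operators }C\ge0\text{ on }\mathbb V\text{ and numbers }\beta\ge0,\\ \text{subject to}\quad&w_y(P)w_y(P)^\top\le C+\beta I\quad\text{for all }y\in\mathcal Y.\end{aligned}\tag{4}$$
Let $\Gamma(P)^2$ be the value with $\beta$ fixed to zero. Put $\Lambda_n=\sup_P\Lambda_n(P)$ and $\Gamma=\sup_P\Gamma(P)$.

Program (4) is Nikolov's Ky Fan norm program for classical linear queries [12], applied to the derivative of $u$.

**Theorem 1 (One query costs as much as publication).** *Let $U$ be $T$-smooth, let $0<\delta\le\varepsilon\le1$, and put $L=\ln(n|\mathcal X|/\delta)$. Then*
$$\frac{\Lambda_n}n=O\Big((T+\log n)\,\mathrm{err}_{\rm EA}(\varepsilon,\delta)+\sqrt{n\delta}+\frac{T^3}{n^{3/2}}\Big),\tag{5}$$
$$\mathrm{err}_{\rm syn}(\varepsilon,\delta)=O\Big(\frac{L\Lambda_n}{\varepsilon n}+\frac{T^2L^3}{\varepsilon^2n}\Big).\tag{6}$$
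*Consequently, at the same privacy parameters,*
$$\mathrm{err}_{\rm EA}\le\mathrm{err}_{\rm syn}=O\Big(\frac L\varepsilon\big[(T+\log n)\,\mathrm{err}_{\rm EA}+\sqrt{n\delta}\,\big]+\frac{T^2L^3}{\varepsilon^2n}\Big).\tag{7}$$

None of the loss factors depends on the dimension $d$. Note that (7) follows from (5) and (6) when $T\le\sqrt n$, and from $\mathrm{err}_{\rm syn}\le1$ otherwise.

*Sketch of proof.* An accurate mechanism has a nearly pure Choi state. Privacy confines the motion of its top eigenvector to an ellipsoid formed by the remaining eigenvalues. Averaging over random databases transfers this constraint to the derivative of $u$, despite any bias of the mechanism. Polynomial extrapolation and the minimax theorem then give (5).

For (6), the difficulty is that the optimal ellipsoid depends on the private data. We first privately find a database at which all derivatives of $u$ are nearly correct. We then add Gaussian noise shaped by its ellipsoid and round to the nearest database. See Appendices A and B.

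Every direction is a convex combination of the vectors $e_x-e_{x'}$. Hence $\Lambda_n\ge\sup_{y,P}\|w_y(P)\|\ge\operatorname{diam}u(\Delta)$. The additive terms can therefore be absorbed whenever the computation depends noticeably on the data.

**Corollary 1.** *Suppose that $T$, $L$, $1/\varepsilon$ and $1/\operatorname{diam}u(\Delta)$ are polylogarithmic in $n$, and that $\delta\le n^{-4}$. Then, for large $n$, both $\mathrm{err}_{\rm EA}$ and $\mathrm{err}_{\rm syn}$ equal $\Lambda_n/n$ up to polylogarithmic factors.*

**Corollary 2 (Counting queries).** *For any list of queries, let $\mathrm{opt}$ be the least root-mean-square error per query of an $(\varepsilon,\delta)$-DP algorithm that publishes all the answers. For the oracle (2),*
$$\mathrm{opt}/\sqrt6\le\mathrm{err}_{\rm syn}\le\sqrt2\,\mathrm{opt}.$$
*Thus one call to the oracle costs as much as publishing every answer, up to the losses in (7) with $T=2$.*

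*Proof.* Let $\theta_j=q_j(D)-q_j(\tilde D)\in[-2,2]$. Then $\|u_D-u_{\tilde D}\|^2$ is the variance of $e^{ib\theta_j}$ for uniform $(b,j)$. This variance lies between $\frac14$ and $\frac12$ times $\mathbb E_j|e^{i\theta_j}-1|^2$, and hence between $\frac16$ and $\frac12$ times $\mathbb E_j\theta_j^2$. Finally, rounding published answers to the nearest answer vector of a database at most doubles their error. ∎

### 5.2. Defense Strategy: The Exact Tradeoff

For a fixed computation and growing $n$, we can determine the optimal constant under pure privacy.

**Theorem 2 (Optimal utility).** *For every computation $U$ and every $\varepsilon>0$,*
$$\lim_{n\to\infty}n\cdot\mathrm{err}_{\rm EA}(\varepsilon,0)=\frac{\Gamma}{2\sinh(\varepsilon/2)} .$$
*The limit is approached by mechanisms that apply $U_De^{-i\xi/n}$, where $\xi$ is a secret Gaussian Hermitian matrix whose covariance depends on $P_D$.*

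Gaussian noise does not give pure privacy for classical real-valued answers. It does so here because, to leading order, one use of the channel reveals only the first two moments of the noise.

*Sketch of proof.* Magnify by $n$ the directions orthogonal to the ideal Choi vector. In the limit, changing one record acts as a shear, and a Schur complement turns (1) into the constraint in (4). For the converse, averaging over nearby databases removes any dependence of the limiting noise on the database. See Appendix C.

Li, Guan and Ying measure how much entanglement increases the leakage of a fixed channel [8]. Theorem 2 lets us make the comparison after optimizing over all mechanisms. Put
$$c_\varepsilon:=\frac{e^\varepsilon}{(e^\varepsilon-1)^2}=\frac1{4\sinh^2(\varepsilon/2)}.$$

**Corollary 3 (The price of the hidden system).** *Let $d$ be a power of two. Let $\mathcal X$ consist of the nonidentity Pauli operators and their negatives, and let $U(P)=\exp(-i\sum_xP(x)\,x)$. The optimal infidelity under $(\varepsilon,0)$-EA-privacy is $(4c_\varepsilon(d^2-1)+o(1))/n^2$. Against adversaries with no hidden system, infidelity $4c_\varepsilon(d^2-1)/(dn^2)$ is achievable for large $n$.*

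### 5.3. A Computational Barrier

The mechanism behind (6) is inefficient. Some inefficiency is unavoidable, even for one query at constant accuracy.

**Theorem 3 (No efficient defense).** *Assume there are pseudorandom generators of arbitrary polynomial stretch that are secure against polynomial-time quantum algorithms. Fix $\varepsilon,a>0$ and $\delta=o(n^{-2})$. Put $\mathcal X=[n]\times\{0,1\}^{\lceil n^a\rceil}$ and $m=n^3$. Consider a polynomial-time quantum algorithm that receives circuits for $q_1,\dots,q_m:\mathcal X\to\{\pm1\}$, a database and a query register. It cannot, for all large $n$ and every list of circuits, be an $(\varepsilon,\delta)$-EA-private mechanism for (2) with error at most $1/10$.*

The barrier is computational. For $a<1/3$, $\varepsilon=1$ and $\delta=n^{-3}$, the bound (6) and $\Lambda_n=O(\sqrt n)$ give an inefficient mechanism with vanishing error. It is also specific to quantum queries, since Gaussian noise efficiently answers $n^{2-o(1)}$ classical ones. The proof, in Appendix D, runs a tracing attack on a single copy of (3).

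## 6. Related Work

*Quantum differential privacy.* The entanglement attack is due to Li, Guan and Ying [8]. Their work, like [13], [14], optimizes channels that hide their whole input. Other recent work answers counting queries on quantum-encoded data [15], or adapts noise to the Fisher information of a data embedding [16]. Quantum advantages are known in the local model [17] and the two-party model [18]. Theorem 1 concerns a trusted curator, and compares every quantum mechanism with classical publication, separately for each computation.

*Geometry of private query release.* For classical linear queries, Nikolov, Talwar and Zhang [19] and Nikolov [12] showed that correlated Gaussian noise followed by least squares is optimal up to polylogarithmic factors. We use that mechanism as our second stage. The trace program underlying $\Gamma$ is a factorization norm. It governs large databases and unbiased estimators [20], [21], and the translation averaging in Theorem 2 follows [22]. These lower bounds concern classical outputs, and do not apply to one copy of a quantum state. The new steps here are the lower bound for all quantum mechanisms, the treatment of nonlinear computations, and the exact constant. Our first stage adapts the median and multiplicative weights mechanisms [23], [24] to nonlinear vector-valued queries; see [25] for linear vector-valued queries.

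*Superposition attacks and tracing.* Superposition queries are a known threat in cryptography [26]. Theorem 3 follows the use of encrypted fingerprinting codes by Ullman [7], building on [6], and uses a correlation statistic as in [27], [28]. Those attacks read all the answers, while ours makes one query.

*Nearly pure states.* A nearly pure state that moves with a parameter has large right logarithmic derivative Fisher information. Marvian used this fact to rule out coherence distillation [29]. Lemma 1 below is a version of the same phenomenon for approximate privacy.

## 7. Conclusion

For smooth statistical computations, protecting one entangled query costs essentially as much as publishing a private synthetic database. Under pure privacy, secret Gaussian perturbation is asymptotically optimal, with an exactly known constant. Our upper bounds use process fidelity, and the comparison in Theorem 1 loses polynomial factors in $T$ and $1/\varepsilon$. We leave open the corresponding questions for worst-case input fidelity and for long evolution times.

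## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[2] L. Zhou, M. Ying, "Differential privacy in quantum computation," CSF, 2017.

[3] S. Aaronson, G. Rothblum, "Gentle measurement of quantum states and differential privacy," STOC, 2019.

[4] C. Hirche, C. Rouzé, D. Stilck França, "Quantum differential privacy: An information theory perspective," IEEE Trans. Inf. Theory, 2023.

[5] I. Dinur, K. Nissim, "Revealing information while preserving privacy," PODS, 2003.

[6] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan, "On the complexity of differentially private data release," STOC, 2009.

[7] J. Ullman, "Answering $n^{2+o(1)}$ counting queries with differential privacy is hard," STOC, 2013.

[8] C. Li, J. Guan, M. Ying, "Entanglement-assisted quantum differential privacy," arXiv:2611.25775.

[9] M.-D. Choi, "Completely positive linear maps on complex matrices," Linear Algebra Appl., 1975.

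[10] F. McSherry, K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

[11] M. Bun, T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[12] A. Nikolov, "An improved private mechanism for small databases," arXiv:1505.00244.

[13] J. Guan, "Optimal mechanisms for quantum local differential privacy," arXiv:2407.13516.

[14] T. Nuradha, S. Bhalerao, F. Leditzky, "Privacy-utility tradeoffs with quantum local differential privacy," arXiv:2602.10510.

[15] A. Mukherjee, H. J. Asghar, G. K. Brennen, "Answering counting queries with differential privacy on a quantum computer," arXiv:2604.10881.

[16] J. O. Agyemang, J. J. Kponyo, E. Amponsah, G. M. A. Boakye, "Optimal quantum differential privacy via Fisher information spectral analysis," arXiv:2605.24166.

[17] Y. Yoshida, "Optimal quantum locally differentially private mechanisms in the high-privacy regime," arXiv:2605.27278.

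[18] D. Alabi, E. T. Khabiboulline, "Quantum advantage for two-party differential privacy," arXiv:2610.02113.

[19] A. Nikolov, K. Talwar, L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," STOC, 2013.

[20] A. Edmonds, A. Nikolov, J. Ullman, "The power of factorization mechanisms in local and central differential privacy," STOC, 2020.

[21] A. Nikolov, H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," arXiv:2301.13850.

[22] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar, "Unconditional differentially private mechanisms for linear queries," STOC, 2012.

[23] A. Roth, T. Roughgarden, "Interactive privacy via the median mechanism," STOC, 2010.

[24] M. Hardt, G. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," FOCS, 2010.

[25] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang, "On convex optimization with semi-sensitive features," COLT, 2024.

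[26] D. Boneh, M. Zhandry, "Secure signatures and chosen ciphertext security in a quantum computing world," CRYPTO, 2013.

[27] M. Bun, J. Ullman, S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," STOC, 2014.

[28] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[29] I. Marvian, "Coherence distillation machines are impossible in quantum thermodynamics," Nature Communications, 2020.

[30] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, 1990.

## Appendix: Deferred Proofs

In Appendices A and B, put $\tau=2T$. The Leibniz rule gives $\|\partial_{v_1}\cdots\partial_{v_k}u\|\le\tau^k$. Suppose $D'$ arises from $D$ by replacing $x'$ with $x$, and let $y=(x,x')$. Then, for all $z\in\mathcal Y$,
$$\Big\|u_{D'}-u_D-\frac{w_y(P_D)}n\Big\|\le\frac{\tau^2}{2n^2},\qquad\|w_z(P_{D'})-w_z(P_D)\|\le\frac{\tau^2}n.\tag{8}$$

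### A. Proof of Theorem 1: The Lower Bound (5)

We first extract from any private mechanism a deterministic approximation of $u_D$ whose increments lie in a small ellipsoid.

**Lemma 1.** *Let $\delta\le\varepsilon\le1$, and suppose a mechanism satisfies (1) and has error $\alpha\le1/2$. There are $\hat u_D\in\mathbb V$ and positive semidefinite operators $K_D$ on $\mathbb V$ with $\|\hat u_D-u_D\|^2\le2\alpha^2$ and $\operatorname{Tr}K_D\le50\varepsilon^2\alpha^2$, such that*
$$|\langle V,\hat u_{D'}-\hat u_D\rangle|\le\langle V,K_DV\rangle^{1/2}+b\|V\|,\qquad b:=25\alpha^2+33\sqrt\delta,$$
*for all $D'\sim D$ and all $V\in\mathbb V$.*

*Proof.* Let $\lambda\ge1-\alpha^2$ be the top eigenvalue of $\rho=\rho_D$, with unit eigenvector $\phi$. Put $\hat u_D=\phi\phi^\dagger$, $\Pi=I-\phi\phi^\dagger$ and $N=\Pi\rho\Pi$, so that $\operatorname{Tr}N\le\alpha^2$. The first claim follows from
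$$1-\alpha^2\le\langle\psi_D|\rho|\psi_D\rangle\le|\langle\psi_D|\phi\rangle|^2+\alpha^2 .$$

Use primes for the corresponding objects at $D'$. Let $\eta=\delta/(e^\varepsilon-1)\le\delta/\varepsilon\le1$ and $\tilde\rho=\rho+\eta I$. Applying (1) in both directions gives $e^{-\varepsilon}\tilde\rho\le\rho'+\eta I\le e^\varepsilon\tilde\rho$. Hence
$$\rho'-\rho=\tilde\rho^{1/2}Z\tilde\rho^{1/2}\quad\text{for some }Z\text{ with }\|Z\|_{\rm op}\le e^\varepsilon-1\le1.72\varepsilon .$$
The vector $\zeta=\Pi\phi'$ satisfies
$$(\lambda'I-N)\zeta=\Pi(\rho'-\rho)\phi'=(N+\eta I)^{1/2}\Pi Z\tilde\rho^{1/2}\phi' .$$
Since $\lambda'I-N\ge I/2$ and $\|\tilde\rho\|_{\rm op}\le2$, we obtain $\zeta=(N+\eta I)^{1/2}\chi$ for a vector $\chi$ of length at most $5\varepsilon$. In particular, $\|\zeta\|^2\le25(\alpha^2+\delta)$.

Choose phases so that $\phi'=c\phi+\zeta$ with $0\le c\le1$. Then
$$\hat u_{D'}-\hat u_D=c(\phi\zeta^\dagger+\zeta\phi^\dagger)+(\zeta\zeta^\dagger-\|\zeta\|^2\phi\phi^\dagger).$$
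The second summand has norm $\|\zeta\|^2$ in $\mathbb V$. The inner product of the first with $V$ is $c\operatorname{Re}\langle V\phi|\zeta\rangle$. As $\|V\phi\|\le\sqrt2\|V\|$, its absolute value is at most
$$5\varepsilon\|N^{1/2}V\phi\|+5\sqrt{2\delta}\,\|V\| .$$
The required inequality follows if we define $\langle V,K_DV\rangle=25\varepsilon^2\|N^{1/2}V\phi\|^2$. An orthonormal basis $(V_k)$ of $\mathbb V$ satisfies $\sum_kV_kNV_k=2\operatorname{Tr}(N)I$, so $\operatorname{Tr}K_D\le50\varepsilon^2\alpha^2$. ∎

Now fix an EA-private mechanism with error $\alpha$. Taking $C=0$ in (4) shows that $\Lambda_n/n\le\tau/\sqrt n$. This already gives (5) if $\alpha>\tau/\sqrt n$ or $\alpha>1/2$. We therefore assume $\alpha\le\min\{1/2,\tau/\sqrt n\}$.

Fix $P\in\Delta$ and a distribution $\pi$ on $\mathcal Y$. For a family $(a_y)$ in $\mathbb V$, let $[a]$ be the matrix with columns $\sqrt{\pi_y}\,a_y$. On such matrices define the norm
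$$\|W\|_*=\min\{\|A\|_1+\sqrt n\|B\|_2:W=A+B\}.$$
Let $\nu$ be the average of the two marginals of $\pi$. Put $Q_t=(1-t)P+t\nu$ and $W(t)=[w(Q_t)]$. We bound $\|W(t)\|_*$ for $t>0$ and then extrapolate to $t=0$.

*Averaging over databases.* Fix $t\in(0,1]$, write $Q=Q_t$, and draw $D=(x_1,\dots,x_n)$ from $Q^n$. Let $D^{i\to x}$ be $D$ with record $i$ set to $x$. For $f:\mathcal X^n\to\mathbb V$ and $y=(x,x')$, define
$$\nabla_yf=\sum_{i=1}^n\mathbb E\big[f(D^{i\to x})-f(D^{i\to x'})\big].$$
We estimate the three terms in
$$w_y(Q)=\nabla_y\hat u+\nabla_y(u-\hat u)+\big(w_y(Q)-\nabla_yu\big).$$

*The private term.* Both modified databases are neighbors of $D$. With $\bar K=\mathbb EK_D$, Lemma 1 and Jensen's inequality give
$$|\langle V,\nabla_y\hat u\rangle|\le2n\big(\langle V,\bar KV\rangle^{1/2}+b\|V\|\big).$$
The right side is the support function of the sum of an ellipsoid and a ball. Thus $\nabla_y\hat u=2n(\bar K^{1/2}a_y+ba'_y)$ for some $\|a_y\|,\|a'_y\|\le1$. We have $\|\bar K^{1/2}[a]\|_1\le(\operatorname{Tr}\bar K)^{1/2}\|[a]\|_2$ and $\sqrt n\alpha^2\le\tau\alpha$. Therefore
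$$\|[\nabla\hat u]\|_*\le2n(\sqrt{50}\,\alpha+\sqrt n\,b)=O(n\tau\alpha+n\sqrt{n\delta}).\tag{9}$$

*The bias term.* Put $f=u-\hat u$, $h_i(x)=\mathbb Ef(D^{i\to x})-\mathbb Ef(D)$ and $h=\sum_ih_i$. The functions $h_i(x_i)$ are projections of $f$ onto mutually orthogonal subspaces of $L^2(Q^n;\mathbb V)$. Hence $\sum_i\mathbb E_Q\|h_i\|^2\le2\alpha^2$, and Cauchy–Schwarz gives $\mathbb E_Q\|h\|^2\le2n\alpha^2$. Since $\nabla_yf=h(x)-h(x')$ and $\nu\le Q/t$,
$$\|[\nabla f]\|_*^2\le n\|[\nabla f]\|_2^2\le4n\,\mathbb E_\nu\|h\|^2\le8n^2\alpha^2/t.\tag{10}$$

*The sampling term.* By (8), $\|\nabla_yu-\mathbb Ew_y(P_D)\|\le3\tau^2/(2n)$. Now pass from $Q$ to $P_D$ in $n$ steps $(e_{x_i}-Q)/n$. Each step stays in $\Delta$ and has conditional mean zero. By Taylor's theorem, each changes the expectation of $w_y$ by at most $\tau^3/(2n^2)$. Thus $\|w_y(Q)-\nabla_yu\|\le2\tau^3/n$, and
$$\|[w(Q)-\nabla u]\|_*\le2\tau^3/\sqrt n.\tag{11}$$

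*Extrapolation.* Let $r=\lceil2e\tau+\log_2n\rceil$, and let $p$ be the Taylor polynomial of $W$ of degree $r$ at zero. On $[0,1]$,
$$\|W(t)-p(t)\|_*\le\sqrt n\,\frac{\tau^{r+2}}{(r+1)!}\le\sqrt n\,\tau2^{-r}\le\frac\tau{\sqrt n}.$$
A real polynomial of degree at most $r$ that is bounded by one on $[-1,1]$ has absolute value at most $(z+\sqrt{z^2-1})^r$ at any $z>1$ [30]. Rescale to the interval $[r^{-2},1]$, and apply this bound to $p$ composed with a norming functional of $p(0)$. We get
$$\|p(0)\|_*\le\Big(\frac{r+1}{r-1}\Big)^r\max_{r^{-2}\le t\le1}\|p(t)\|_*\le9\max_{r^{-2}\le t\le1}\|p(t)\|_* .$$
Since $p(0)=W(0)$, estimates (9)–(11) give $\|W(0)\|_*\le R$, where
$$R=O\big(nr\alpha+n\sqrt{n\delta}+\tau^3/\sqrt n\big)$$
is a positive number independent of $P$ and $\pi$.

*One ellipsoid for all records.* Write $W(0)=A+B$ with $\|A\|_1+\sqrt n\|B\|_2\le R$. Put $C=R(AA^\top)^{1/2}$ and $\Sigma_C=C+(R^2/n)I$. Then $\operatorname{Tr}C\le R^2$. Moreover, $\|\Sigma_C^{-1/2}A\|_2^2\le\|A\|_1/R\le1$ and $\|\Sigma_C^{-1/2}B\|_2\le1$. Hence
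$$\sum_y\pi_y\langle w_y(P),\Sigma_C^{-1}w_y(P)\rangle\le4 .$$
The left side is linear in $\pi$. It is continuous and convex in $C$ on the compact convex set $\{C\ge0:\operatorname{Tr}C\le R^2\}$. By the minimax theorem, one $C$ in this set works for every $\pi$. For that $C$, we have $w_y(P)w_y(P)^\top\le4\Sigma_C$ for all $y$. Thus $\Lambda_n(P)^2\le8R^2$. Taking the supremum over $P$ and the infimum over mechanisms proves (5). ∎

### B. Proof of Theorem 1: The Upper Bound (6)

Put $\varrho=\varepsilon^2/(25L)$. Since $L\ge\ln(4/\delta)>1$, Sec. 2.2 shows that $\varrho$-closeness implies the DP inequality with parameters $(\varepsilon/2,\delta/4)$.

**Lemma 2.** *Let $S_y:\mathcal X^n\to\mathbb V$, for $y\in\mathcal Y$, have sensitivity $\kappa>0$. There is an $(\varepsilon/2,\delta/4)$-DP algorithm that, on every $D$, outputs a database $\hat D$ satisfying*
$$\max_y\|S_y(\hat D)-S_y(D)\|\le s,\qquad s=O(\kappa\sqrt nL^2/\varepsilon),$$
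*with probability at least $1-\delta/4$.*

*Proof.* Let $M=O(nL)$ be the least integer with $|\mathcal X|^n(2/3)^{M/2}\le\delta/8$. Put $\theta=\sqrt{\varrho/M}$ and $\sigma=\kappa/\theta=O(\kappa\sqrt nL/\varepsilon)$. Give each candidate $E\in\mathcal X^n$ weight one, and run $M$ rounds of the following steps.

1. For each $y$, find the first candidate $E_0$ such that more than half of the weight lies on candidates $E$ with $\|S_y(E)-S_y(E_0)\|\le3\sigma$. Set $c_y=S_y(E_0)$, or $c_y=0$ if there is no such candidate.
2. Select $y$ by the exponential mechanism with parameter $\theta$ and scores $\|S_y(D)-c_y\|$.
3. Release $Z=S_y(D)+\sigma g$, where $g$ is a standard Gaussian in $\mathbb V$. Multiply the weight of each $E$ by $\exp(-\|Z-S_y(E)\|^2/4\sigma^2)$.

The weights and centers depend only on earlier releases. Each round contributes $\theta^2$ to the closeness parameter, so transcripts on neighbors are $\varrho$-close.

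Let $\Xi\ge1$ be the total weight divided by the weight of $D$. Averaged over $g$, step 3 multiplies the ratio of the weights of $E$ and $D$ by
$$\exp(-\|S_y(E)-S_y(D)\|^2/8\sigma^2)\le1 .$$
Call a round *bad* if the selected score exceeds $6\sigma$. In a bad round, at most half of the weight lies within $3\sigma$ of $S_y(D)$. Otherwise $E_0$ would exist and the two majorities would intersect, giving a score of at most $6\sigma$. A bad round therefore multiplies $\Xi$, in expectation, by at most $(1+e^{-9/8})/2<2/3$.

Whether a round is bad is decided before $g$ is drawn. So if $k$ counts the bad rounds so far, $(3/2)^k\Xi$ is a supermartingale with initial value $|\mathcal X|^n$. By Markov's inequality, fewer than $M/2$ rounds are bad, except with probability $\delta/8$.

Except with a further probability $\delta/8$, every selected score is within $2\sigma\ln(8M|\mathcal Y|/\delta)$ of the largest score in its round. In that case, in more than half of the rounds,
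$$\max_y\|S_y(D)-c_y\|\le s/2:=6\sigma+2\sigma\ln(8M|\mathcal Y|/\delta)=O(\sigma L).$$
Output the first candidate $\hat D$ that satisfies this inequality in more than half of the rounds, or a fixed database if there is none. This choice uses only the transcript. The majorities for $D$ and $\hat D$ share a round, which proves the lemma. ∎

*The mechanism.* Apply Lemma 2 to $S_y(D)=w_y(P_D)$ with $\kappa=\tau^2/n$, and put
$$s'=s+\tau^2/n=O\big(\tau^2L^2/(\varepsilon\sqrt n)\big).$$
Let $(C,\beta)$ be optimal in (4) at $P_{\hat D}$, and set
$$\Sigma=\frac2{n^2}\big(C+(\beta+s'^2)I\big).$$
Draw a centered Gaussian $G$ with covariance $\Sigma/\varrho$. Output a database $\tilde D$ minimizing $\|u_{\tilde D}-(u_D+G)\|$, breaking ties in a fixed order.

*Privacy.* Fix $D\sim D'$, and suppose $\hat D$ satisfies the conclusion of Lemma 2 for $D$. By (8), $u_{D'}-u_D=(w_y(P_{\hat D})+v)/n$ for some $y$ and some $\|v\|\le s'$. Hence
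$$(u_{D'}-u_D)(u_{D'}-u_D)^\top\le\Sigma .$$
For this $\hat D$, the second-stage outputs on $D$ and $D'$ are therefore $\varrho$-close.

Fix an event $F$, and let $p(\hat D)$ be its probability when the second stage is run on $D'$ with $\hat D$. Then
$$\Pr_D[F]\le\frac\delta4+\frac\delta4+\mathbb E_D\min\{1,e^{\varepsilon/2}p(\hat D)\}\le\frac{3\delta}4+e^\varepsilon\Pr_{D'}[F].$$
The last step applies the privacy of the first stage to a function with values in $[0,1]$.

*Accuracy.* Condition on any $\hat D$. Write $G=G_1+G_2$, with covariances $2C/(\varrho n^2)$ and $2(\beta+s'^2)I/(\varrho n^2)$. The vector $a=u_{\tilde D}-u_D$ satisfies $\|a\|^2\le2\langle a,G\rangle$ by minimality. Therefore
$$\|a\|\le2\|G_1\|+2\max_{E:\,u_E\ne u_D}\frac{|\langle u_E-u_D,G_2\rangle|}{\|u_E-u_D\|}.$$
The maximum involves at most $|\mathcal X|^n$ centered Gaussians of equal variance. Its second moment is at most $O(n\ln|\mathcal X|)$ times that variance. It follows that
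$$\mathbb E\|a\|^2=O\Big(\frac{\operatorname{Tr}C+(\beta+s'^2)\,n\ln|\mathcal X|}{\varrho n^2}\Big)=O\Big(\frac{L^2(\Lambda_n^2+ns'^2)}{\varepsilon^2n^2}\Big).$$
Substituting the bound on $s'$ proves (6). ∎

### C. Proof of Theorem 2 and Corollary 3

Here $U$, $\mathcal X$, $d$ and $\varepsilon$ are fixed, and $n\to\infty$.

*Coordinates.* Let $\mathbb H$ be the space of traceless Hermitian $d\times d$ matrices, with inner product $\operatorname{Tr}(AB)/d$. For $y=(x,x')$, let $h_y(P)$ be the traceless part of $iU(P)^\dagger\partial_{e_x-e_{x'}}U(P)$. The map
$$h\mapsto-i\,[I\otimes U(P)hU(P)^\dagger,\;u(P)]$$
is an isometry from $\mathbb H$ into $\mathbb V$ that sends $h_y(P)$ to $w_y(P)$. Hence
$$\Gamma(P)^2=\min\{\operatorname{Tr}C:\ C\ge h_y(P)h_y(P)^\top\text{ for all }y\},$$
where $C$ now acts on $\mathbb H$. For vectors $a,b$ and $t>0$,
$$(a+b)(a+b)^\dagger\le(1+t)aa^\dagger+(1+1/t)bb^\dagger.\tag{12}$$
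Optimizing over $t$ shows that $\Gamma(P)$ is a norm of the tuple $(h_y(P))_y$. In particular, it is continuous in $P$.

Identify $\mathbb C^d\otimes\mathbb C^d$ unitarily with $\mathbb C\oplus\mathbb H_{\mathbb C}$ by sending $(I\otimes(aI-ih))|\Phi\rangle$ to $(a,h)$. Define the scaling $\mathsf R_n(a,h)=(a,nh)$ and the commuting shears $\mathsf S_g(a,h)=(a,h+ag)$. For a state $\rho$, put
$$\mathsf M_P(\rho)=\mathsf R_n(I\otimes U(P))^\dagger\rho\,(I\otimes U(P))\mathsf R_n .$$
This map preserves and reflects operator order. Its upper left entry is the fidelity with $\psi(P)$. The trace of its lower right block is $n^2$ times the infidelity.

Let $P'=P+(e_x-e_{x'})/n$ and $\mathsf F=\mathsf R_n(I\otimes U(P)^\dagger U(P'))\mathsf R_n^{-1}$. Expanding $U(P)^\dagger U(P')$ to first order gives, uniformly in $P$,
$$\mathsf M_P(\rho)=\mathsf F\,\mathsf M_{P'}(\rho)\,\mathsf F^\dagger,\qquad\mathsf F=\mathsf S_{h_y(P)}+o(1).\tag{13}$$
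Finally, with $\gamma=e^\varepsilon$,
$$\gamma(1\oplus C)-\mathsf S_h(1\oplus C)\mathsf S_h^\dagger=\begin{pmatrix}\gamma-1&-h^\dagger\\-h&(\gamma-1)C-hh^\dagger\end{pmatrix}.\tag{14}$$
The Schur complement of the upper left entry is $(\gamma-1)(C-c_\varepsilon hh^\dagger)$. So (14) is positive semidefinite, or positive definite, exactly when $C-c_\varepsilon hh^\dagger$ is.

*Upper bound.* Fix $\theta>0$. Near each point of $\Delta$, some constant matrix $C$ satisfies
$$C>c_\varepsilon h_y(P)h_y(P)^\top\ \text{ for all }y,\qquad\operatorname{Tr}C\le c_\varepsilon\Gamma^2+\theta .$$
These conditions are convex, so a partition of unity gives a continuous $C(P)$ satisfying them everywhere. Let the mechanism apply $U_De^{-i\xi/n}$, where $\xi$ is a centered Gaussian in $\mathbb H$ with covariance $C(P_D)$.

Since $e^{-i\xi/n}=I-i\xi/n+O(\|\xi\|_{\rm op}^2/n^2)$, we have $\mathsf M_{P_D}(\rho_D)=1\oplus C(P_D)+o(1)$, uniformly in $D$. By (13) and uniform continuity, $\mathsf M_{P_D}(\gamma\rho_D-\rho_{D'})$ differs by $o(1)$ from (14) with $C=C(P_D)$ and $h=h_y(P_D)$. These limiting matrices are uniformly positive definite, by compactness. Thus $\rho_{D'}\le\gamma\rho_D$ for all neighbors once $n$ is large. The mechanism is then $(\varepsilon,0)$-EA-private, with infidelity at most $(c_\varepsilon\Gamma^2+\theta+o(1))/n^2$.

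*Lower bound.* Suppose that, for infinitely many $n$, some $(\varepsilon,0)$-EA-private mechanism has infidelity at most $\ell/n^2$. After averaging over permutations of the records, we may assume it depends only on $P_D$.

Fix $P$ in the interior of $\Delta$, and choose empirical distributions $P_n\to P$. Let $\mathcal Z$ be the lattice of integer vectors on $\mathcal X$ with sum zero. For each $z\in\mathcal Z$, the point $P_n+z/n$ is an empirical distribution once $n$ is large. Let $\rho_{n,z}$ be the corresponding Choi state.

The positive matrices $\mathsf M_{P_n+z/n}(\rho_{n,z})$ have trace at most $1+\ell$. Along a diagonal subsequence, they converge to limits $N_z$ for all $z$. Each $N_z$ has upper left entry one and lower right trace at most $\ell$. Privacy and (13) give
$$\mathsf S_{h_y(P)}\,N_{z+e_x-e_{x'}}\,\mathsf S_{h_y(P)}^\dagger\le\gamma N_z .$$
Average over growing boxes in $\mathcal Z$, and take a limit point $N$ of the averages of $N_z$. The matrices are uniformly bounded, so a fixed shift of the boxes does not change the limit. Hence $\mathsf S_{h_y(P)}N\mathsf S_{h_y(P)}^\dagger\le\gamma N$ for all $y$.

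Write $N=\mathsf S_g(1\oplus C)\mathsf S_g^\dagger$, where $g$ is the lower left column of $N$ and $C$ is its Schur complement. Then $\operatorname{Tr}C\le\ell$. Since shears commute, (14) gives $C\ge c_\varepsilon h_y(P)h_y(P)^\dagger$ for all $y$. The real part of $C$ satisfies the same inequalities and has the same trace. Thus $\ell\ge c_\varepsilon\Gamma(P)^2$. Continuity extends this to all $P$, which proves Theorem 2. ∎

*Proof of Corollary 3.* Every $h_y(P)$ has norm at most two, so $C=4I$ is feasible. At the uniform distribution, the pairs $(x,-x)$ give $d^2-1$ orthogonal vectors of norm two. Hence $\Gamma^2=4(d^2-1)$, and Theorem 2 gives the first claim.

Without a hidden system, it suffices by linearity to consider pure inputs. The ideal outputs $\varphi,\varphi'$ on neighboring databases satisfy $\|\varphi-\varphi'\|\le2/n$. By (12),
$$\varphi'\varphi'^\dagger\le\gamma\,\varphi\varphi^\dagger+\frac{4\gamma}{(\gamma-1)n^2}I .$$
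Replace the output by $I/d$ with probability $\lambda=4c_\varepsilon d/n^2$. Then $(\gamma-1)\lambda/d$ equals the coefficient of $I$ above, so the noisy outputs satisfy the privacy inequality. The process infidelity is $\lambda(1-d^{-2})$, as claimed. ∎

### D. Proof of Theorem 3

Suppose such an algorithm exists. We construct queries, neighboring databases and a test that violate privacy. Let $\mathsf G:\{0,1\}^{\lceil n^a\rceil}\to\{\pm1\}^m$ be a pseudorandom generator.

*The instance.* Draw $p_1,\dots,p_m$ independently and uniformly from $[-1,1]$. Given these, draw independent signs $z_{ij}$ with mean $p_j$, for $i\in[n]$. Draw independent uniform keys $k_i$, and define
$$c_{ij}=z_{ij}\mathsf G(k_i)_j,\qquad q_j(i,k)=c_{ij}\mathsf G(k)_j,\qquad D=\big((i,k_i)\big)_{i\le n}.$$
The circuits for the queries contain only the table $c$ and the generator. We have $q_j(D)=\bar z_j:=\frac1n\sum_iz_{ij}$. Put
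$$|v_i\rangle=m^{-1/2}\sum_j(z_{ij}-p_j)|f_j\rangle,$$
a vector of length at most two. The adversary picks $i$ uniformly, submits half of $|\Phi\rangle$, and performs the test $|v_i\rangle\langle v_i|/4$.

*The record is present.* Let $g_j=\sqrt m\operatorname{Im}\langle f_j|\rho_D|\star\rangle$. This is a function of $z$ and the keys. By the Fuchs–van de Graaf inequality, $\|\rho_D-u_D\|_{\rm op}\le\frac12\|\rho_D-u_D\|_1\le1/10$. So (3) gives
$$\frac1m\sum_j\Big(g_j-\frac{\sin\bar z_j}2\Big)^2\le\frac1{100}.$$
The posterior mean of $p_j$, given $z$ and the keys, is $n\bar z_j/(n+2)$. Also $\mu^2:=\mathbb E\bar z_j^2\ge1/3$, and $t\sin t\ge t^2\sin1$ on $[-1,1]$. By Cauchy–Schwarz,
$$\mathbb E\sum_i\operatorname{Im}\langle v_i|\rho_D|\star\rangle=\frac{2n}{n+2}\cdot\frac1m\sum_j\mathbb E[\bar z_jg_j]\ge\frac{\sin1}2\mu^2-\frac\mu{10}>\frac1{13}.$$
Positivity of $\rho_D$ gives $\langle v_i|\rho_D|v_i\rangle\ge|\langle v_i|\rho_D|\star\rangle|^2$. By Jensen's inequality, the test accepts with probability at least $1/(676n^2)$.

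*The record is absent.* Form $D'$ by replacing $k_i$ with a fresh key, keeping the same queries and test. The original key now enters the experiment only through the string $\mathsf G(k_i)$ in row $i$ of $c$. The whole experiment can be run in quantum polynomial time to precision $n^{-4}$, since the test acts in polynomial dimension. Replacing $\mathsf G(k_i)$ by a uniform string therefore changes the acceptance probability by $O(n^{-4})$ for large $n$.

After this replacement, $\rho_{D'}$ is independent of row $i$ of $z$, conditionally on $p$ and $i$. Moreover, $\mathbb E[\,|v_i\rangle\langle v_i|\mid p,i\,]\le I/m$. So the test accepts on $D'$ with probability at most $1/(4m)+O(n^{-4})$.

*The contradiction.* For each outcome of the random choices, $D$ and $D'$ are neighbors and are used with the same queries and test. Averaging the privacy inequality gives
$$\frac1{676n^2}\le e^\varepsilon O(n^{-3})+\delta=o(n^{-2}),$$
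which is false for large $n$. ∎
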